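\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{center}
\Large
{\bf Limits of principal component based clustering for high-dimensional normal mixtures with many classes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we ask how well an arbitrary procedure can cluster high-dimension, low-sample-size data that have been reduced to their first $r$ principal components (PCs).
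We consider $k$ normal classes in $\mathbb{R}^d$, each of size $m\ge 2$, with identity covariance and independent normal means at expected squared distance $\Delta$. We let $k\to\infty$ and $n=km=o(d)$.
First, we show that every such procedure needs $\Delta^2$ to be at least of order $dk\min\{1/m,(\log k)/r\}$ to misclassify a vanishing proportion of the sample.
Next, for $r\gg m\log k$, we find the sharp threshold $\Delta^2=16d\log k/\{m\kappa(r/n)\}$, where $\kappa$ is an explicit function derived from the semicircle law.
Exact balanced $k$-means on noise-reduced PC scores attains it, although no single score is consistent.
For $\log k\ll r\ll m\log k$, the sharp threshold is $\Delta^2=4dk/m$.
In particular, when $1\ll m\ll k/\log k$, keeping the usual $k-1$ PCs multiplies the threshold of the unreduced data by $m/4$ asymptotically.
\end{abstract}

\section{Introduction}
It is common to cluster high-dimension, low-sample-size (HDLSS) data by applying principal component analysis (PCA) and then grouping the leading principal component (PC) scores.
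\citet{Yata:2015} justified this practice for a $k$-class mixture when the dimension $d$ grows and the sample size $n$ is fixed.
Let $\Sigma_i$ be the class covariance matrices and $\Delta_{\min}$ the smallest squared distance between class means.
Their main assumption is
\begin{equation}
\max_i\tr(\Sigma_i^2)/\Delta_{\min}^2\to 0 .
\label{YA}
\end{equation}
Under (\ref{YA}) and further conditions, including a hierarchy of scales among the means, they proved geometric consistency: each of the first $k-1$ normalized scores becomes constant within the classes, and these scores identify the classes.
For real data, they recommended passing the leading scores to a general clustering method.
They also reported that the agreement with the theory deteriorates as $k$ grows.
We study how far (\ref{YA}) can be relaxed for large $k$ when the second step is as powerful as possible, and how the answer depends on the number of PCs kept.

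Much is known about the unreduced data.
Consider spherical normal classes of size $m=n/k$ with $d\ge n$.
\citet{Even:2024} showed that the information threshold for $\Delta_{\min}^2$ has order $d(\log k)/m$.
For random means, its constant was predicted by \citet{Lesieur:2016} and \citet{Banks:2018}, and the latter proved the corresponding upper bound for recovery better than chance when $d$ and $n$ are proportional.
\citet{Even:2024,Even:2025} showed that low-degree polynomials fail below $d\min(k/m,1)$, up to logarithmic factors.
See \citet{Carpentier:2026} for a recent account and for the case $k>d$.
Sufficient conditions for particular spectral algorithms were given by \citet{Vempala:2004} and \citet{Loffler:2021}, among others.
\citet{Cohen:2015} showed that $\lceil k/\epsilon\rceil$ PCs preserve the $k$-means cost within a factor $1+\epsilon$.

These results do not say how much information about the labels survives PCA.
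The spectral transition of \citet{Baik:2005} does not settle this either, because eigenvectors remain slightly informative below it.
For finitely many spikes, \citet{Bloemendal:2016} quantified the bias of such eigenvectors, and \citet{Monasson:2015} computed a mutual information by the replica method.
With many classes these small contributions accumulate.
Our main contribution is to add them up rigorously and to obtain a lower bound for \emph{all} procedures that use the first $r$ PCs, together with matching upper bounds.
We are not aware of an earlier bound of this kind for a growing number of classes.

Let $n=km$ with $k,m\ge 2$.
Let $g:\{1,...,n\}\to\{1,...,k\}$ be uniform among the \emph{balanced} labelings, those that use each label $m$ times.
We observe $X=(x_1,...,x_n)$, where
\begin{equation}
x_j=\mu_{g(j)}+\xi_j,\qquad \mu_i\sim N_d\Big(0,\frac{\Delta}{2d}I_d\Big),\qquad \xi_j\sim N_d(0,I_d),
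\label{model}
\end{equation}
and $g$, the $\mu_i$ and the $\xi_j$ are independent.
Normal means are also used by \citet{Banks:2018} and \citet{Carpentier:2026}.
Each $\|\mu_i-\mu_{i'}\|^2$ is distributed as $\Delta\chi_d^2/d$, so that (\ref{YA}) amounts to $d/\Delta^2\to0$.
The classes are nearly equidistant, and the hierarchy of scales assumed by \citet{Yata:2015} is absent.
The loss of an estimate $\hat g$ is
$$
L(\hat g)=\min_{\pi}\frac{1}{n}\#\{j:\hat g(j)\neq \pi(g(j))\},
$$
where $\pi$ runs over the permutations of $\{1,...,k\}$.
A balanced labeling chosen without the data already has $L\le 1-1/m$, by Hall's marriage theorem.
We allow $k$, $m$, $r$ and $\Delta$ to depend on $d$.
For the asymptotic results we assume the following condition, which permits a fixed $m$.
\begin{condition}
\label{con1}
$k\to\infty$ and $n/d\to0$ as $d\to\infty$.
\end{condition}

In Section 2, we give a finite-sample lower bound for every $r$.
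In Section 3, we derive sharp thresholds when $r\gg m\log k$ and when $\log k\ll r\ll m\log k$.
In Section 4, we evaluate the cost of keeping $k-1$ PCs.
All proofs are in the Appendix.

\section{Lower bound for clustering by PC scores}
\subsection{Preliminary}
Let $\bar x$ be the sample mean and $P_n=I_n-n^{-1}1_n1_n^T$.
We write the dual sample covariance matrix as
$$
S_D=\frac{P_nX^TXP_n}{n-1}=\sum_{i=1}^{n-1}\hat\lambda_iu_iu_i^T,\qquad \hat\lambda_1\ge\cdots\ge\hat\lambda_{n-1},
$$
with orthonormal eigenvectors $u_i=(u_{i1},...,u_{in})^T$.
The normalized PC scores are $\hat z_{ij}=n^{1/2}u_{ij}$.
For $1\le r\le n-1$, let
$$
T_r=\Big(\bar x,\ \hat\lambda_1,...,\hat\lambda_{n-1},\ \sum_{i=1}^rXu_iu_i^T\Big).
$$
The last entry is the best rank-$r$ approximation of the centered data.
Thus $T_r$ contains the first $r$ scores and directions, up to sign, and all the eigenvalues.
The statistic $T_{n-1}$ determines $X$.
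We define
$$
R_r=\inf_{\hat g}E\{L(\hat g)\},
$$
where the infimum is over all procedures based on $T_r$.
A procedure may be randomized, may know $k$, $m$ and $\Delta$, and may use unlimited computation.

\subsection{Lower bound for any number of PCs}
We have the following result.
\begin{theorem}
\label{thm1}
There are absolute constants $c,C>0$ such that, under (\ref{model}) with $d\ge n$ and $\Delta^2\le c\,dk/m$,
\begin{equation}
R_r\ \ge\ 1-\frac1m-\frac{C}{\log k}\Big(1+\frac{r\Delta^2}{dk}\Big)\qquad\mbox{for }r=1,...,n-1.
\label{lower}
\end{equation}
\end{theorem}
\begin{remark}
With probability at least $1-C/\log k$, every squared distance between two means lies in $[\Delta/2,2\Delta]$.
Hence each procedure has risk at least the right side of (\ref{lower}), with a larger $C$, at some fixed means having these distances.
\end{remark}
\begin{corollary}
\label{cor1}
Under (\ref{model}) and Condition 1, we have $R_r\ge 1-1/m-o(1)$ in each of the following cases:

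(i) $r=k-1$, $m=o(k)$ and $\Delta^2=O(d)$;

(ii) $r=o(n)$ and $\Delta^2=O\{d(\log k)/m\}$.
\end{corollary}

By (i), when $m=o(k)$, no method applied to the first $k-1$ PCs can dispense with (\ref{YA}).
The unreduced data can dispense with it as soon as $m\gg\log k$.
By (ii), one must keep a positive fraction of all $n-1$ PCs to come within a constant factor of the threshold for the unreduced data.

\section{Sharp thresholds for clustering by PC scores}
\subsection{Threshold when $r\gg m\log k$}
Let $\rho(dt)=(2\pi)^{-1}(4-t^2)^{1/2}dt$ be the semicircle law on $[-2,2]$, and let $t_\alpha$ be its upper $\alpha$-quantile.
We define $\kappa(1)=1$ and
$$
\kappa(\alpha)=\int_{t_\alpha}^2t^2\rho(dt)+\frac1{1-\alpha}\Big\{\int_{t_\alpha}^2t\,\rho(dt)\Big\}^2\qquad\mbox{for }0<\alpha<1 .
$$
The function $\kappa$ is positive and continuous on $(0,1]$, and $\kappa(\alpha)/\alpha\to4$ as $\alpha\to0$.

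By \emph{balanced $k$-means} we mean any balanced labeling that minimizes the within-group sum of squares.
Let $\bar\lambda_r$ be the average of $\hat\lambda_{r+1},...,\hat\lambda_{n-1}$, with $\bar\lambda_{n-1}=0$.
We denote by $\hat g_{\rm NR}$ balanced $k$-means applied to the noise-reduced scores
$$
\big((\hat\lambda_1-\bar\lambda_r)^{1/2}\hat z_{1j},...,(\hat\lambda_r-\bar\lambda_r)^{1/2}\hat z_{rj}\big),\qquad j=1,...,n.
$$
Subtracting the average of the remaining eigenvalues is the device of probabilistic PCA \citep{Tipping:1999} and of the noise-reduction method \citep{Yata:2012}.
We assume the following condition.
\begin{condition}
\label{con2}
$r/(m\log k)\to\infty$ \ and \ $\displaystyle\frac{m\kappa(r/n)\Delta^2}{16d\log k}\to\gamma\in(0,\infty)$ \ as $d\to\infty$.
\end{condition}
\begin{theorem}
\label{thm2}
Assume (\ref{model}) and Conditions 1 and 2.

(i) If $\gamma<1$, then $R_r\ge(1-1/m)(1-\gamma)-o(1)$.

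(ii) If $\gamma>1$, then $E\{L(\hat g_{\rm NR})\}\to0$.
\end{theorem}

Thus $\kappa(r/n)$ is the efficiency of the first $r$ PCs relative to the whole data set.
At $r=n-1$ the threshold is $16d(\log k)/m$, in agreement with the constant predicted by \citet{Lesieur:2016} and \citet{Banks:2018}.

The success in Theorem~\ref{thm2} does not come from geometric consistency.
Let $\Pi$ be the orthogonal projection onto the vectors that are constant within each class and orthogonal to $1_n$.
Then $\|\Pi u_i\|^2$ is the between-class share of the variance of the $i$th score.
It tends to $1$ under geometric consistency.
For labels unrelated to the data, its expectation is $(k-1)/(n-1)\sim1/m$.
\begin{proposition}
\label{pro1}
Under (\ref{model}) and Conditions 1 and 2, $E(\|\Pi u_i\|^2)=\{1+o(1)\}/m$ uniformly in $i=1,...,n-1$.
\end{proposition}
By this measure every score looks like noise, and yet for $\gamma>1$ the scores together recover almost all the labels.

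\subsection{Threshold when $\log k\ll r\ll m\log k$}
With fewer PCs, too little information accumulates below the spectral transition, and the transition itself becomes the threshold.
Let $\hat g_{\rm PC}$ be balanced $k$-means applied to $(\hat z_{1j},...,\hat z_{r'j})$, $j=1,...,n$, where $r'=\min(r,k-1)$.
\begin{condition}
\label{con3}
$m\to\infty$ \ and \ $m\Delta^2/(4dk)\to\beta_0^2$ \ as $d\to\infty$, where $\beta_0\in(0,\infty)$.
\end{condition}
\begin{theorem}
\label{thm3}
Assume (\ref{model}) and Conditions 1 and 3.

(i) If $\beta_0<1$ and $r/(m\log k)\to0$, then $R_r\to1$.

(ii) If $\beta_0>1$ and $r/\log k\to\infty$, then $E\{L(\hat g_{\rm PC})\}\to0$.
\end{theorem}
\begin{remark}
\label{rem2}
Suppose that $r/(m\log k)$ stays between two positive constants and $m\to\infty$.
Then Theorems~\ref{thm1} and \ref{thm3}(ii) show that the threshold for $\Delta^2$ has order $dk/m$.
We do not determine its constant in this case.
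\end{remark}

\section{Example: the first $k-1$ PC scores}
We call $\Delta_*^2$ a \emph{sharp threshold} for $r$ PCs if $\liminf R_r>0$ whenever $\Delta/\Delta_*$ has a limit in $(0,1)$, and $R_r\to0$ whenever it has a limit in $(1,\infty)$.
\begin{corollary}
\label{cor2}
Under (\ref{model}) and Condition 1, a sharp threshold for the unreduced data is $16d(\log k)/m$.
A sharp threshold for $k-1$ PCs is
$$
\Delta_*^2=\left\{\begin{array}{ll}
\displaystyle\frac{16d\log k}{m\kappa(1/m)} & \mbox{ when } m(\log k)/k\to0,\\[4mm]
\displaystyle\frac{4dk}{m} & \mbox{ when } m(\log k)/k\to\infty.
\end{array}\right.
$$
\end{corollary}

In the first case, PCA multiplies the threshold by $1/\kappa(1/m)$.
For $m=2$ we have $\kappa(1/2)=1/2+32/(9\pi^2)$, and the factor is about $1.16$.
It is about $2$ for $m=5$.
As $m\to\infty$ it is asymptotic to $m/4$, and the threshold becomes $4d\log k$.
Hence, in the range $1\ll m\ll k/\log k$, additional observations per class do not lower the threshold for $k-1$ PCs to first order, while the threshold for the unreduced data falls like $1/m$.

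Up to logarithmic factors, the threshold for $k-1$ PCs coincides with the low-degree barrier of \citet{Even:2024,Even:2025}.
For procedures that start from $k-1$ PCs, that barrier therefore holds regardless of computing time.

\section{Concluding remarks}
For the mixture (\ref{model}) with many classes, we determined what clustering loses when only the leading PCs are kept.
The rank $k-1$ of the between-class covariance matrix can be a poor guide to the number of PCs.
Near the threshold for the unreduced data, the information about the labels is spread over a positive fraction of the spectrum.

Our results have several limitations.
The lower bounds apply to any model that contains these normal mixtures, but the upper bounds are proved only under (\ref{model}).
They use exact balanced $k$-means, for which we claim no efficient algorithm.
They give a vanishing proportion of errors, not exact recovery.
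The constant in Remark~\ref{rem2} and the threshold for $r=O(\log k)$ are left open.

\appendix
\section{Appendix}
Throughout, let $N=n-1$ and $K=k-1$.
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.
The positive constants $c$ and $C$ may change from line to line.
They are absolute, except that in asymptotic arguments they may depend on fixed limits such as $\beta_0$.
We identify the orthogonal complement of $1_n$ with $\mathbb{R}^N$ and regard $S_D$ and $\Pi$ as matrices on it.
Let
$$
\ell=\frac{m\Delta}{2d},\quad \beta=\ell\sqrt{\frac dN},\quad b=\frac{\beta}{1+\ell},\quad
Y=\frac{NS_D-dI}{\sqrt{Nd}},\quad \Pi_0=\Pi-\frac KNI .
$$
Note that $\beta^2=(n/N)\,m\Delta^2/(4dk)$, and that $\ell\le\beta$ when $d\ge n$.
If $\beta$ is bounded, then $\ell\to0$ under Condition 1.
Let $y=(y_1,...,y_N)$ be the eigenvalues of $Y$ in decreasing order.
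Let $U=(u_1,...,u_N)$, with the signs of the columns chosen uniformly subject to $\det U=1$.
We write $E_0$ for expectation under Haar measure on $\SO(N)$, and $\cF$ for the $\sigma$-field generated by $u_1,...,u_r$.

\subsection{Lemmas and their proofs}
\begin{lemma}
\label{lem1}
Let $d\ge n$. Then $y$ is independent of $g$.
Given $(g,y)$, the law $\nu$ of $U$ has Haar density proportional to
\begin{equation}
\exp\{(Nb/2)\tr(U\diag(y)U^T\Pi)\}.
\label{nu}
\end{equation}
Let $\cD_r$ be the Kullback--Leibler divergence of $\nu$ from Haar measure, both restricted to $\cF$.
It does not depend on $g$, and every procedure based on $T_r$ satisfies
\begin{equation}
E\{L(\hat g)\mid y\}\ge1-\frac1m-\frac2{\log k}-\frac{\cD_r}{n\log k}.
\label{fano}
\end{equation}
\end{lemma}
\begin{proof}
Given $g$, the rows of $X$ are independent centered normal vectors with covariance $I_n+\ell(\Pi+n^{-1}1_n1_n^T)$.
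Hence $\bar x$ is independent of $XP_n$ and has a law free of $g$.
The matrix $W=NS_D$ is Wishart with $d$ degrees of freedom and scale $I+\ell\Pi$.
Its density is a function of its eigenvalues times $\exp[\ell\tr(\Pi W)/\{2(1+\ell)\}]$, which gives (\ref{nu}).
All possible $\Pi$ are conjugate, so neither the law of $y$ nor $\cD_r$ depends on $g$.

The law of $XP_n$ is invariant under orthogonal transformations of $\mathbb{R}^d$.
We may therefore replace its left singular vectors by an independent uniform frame.
So $T_r$ can be generated from $(y,u_1,...,u_r)$ without knowing $g$.
Given $y$, the mutual information between the true partition and $\hat g$ is thus at most $\cD_r$.
The entropy of the partition is
$$
\log\frac{n!}{(m!)^kk!}\ge(n-k)\log k-n.
$$
Given $\hat g$, the partition is determined by the set of misclassified indices and their corrected labels.
Its conditional entropy is therefore at most $n\log2+nE\{L(\hat g)\mid y\}\log k$.
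Subtracting gives (\ref{fano}).
\end{proof}

We use two facts about normal matrices.
First, for $p\le d$, the singular values of a $p\times d$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \citep{Davidson:2001}.
Second, if $G$ is $N\times d$ standard normal, $N\to\infty$ and $N/d\to0$, then the spectral distribution of $Y_0=(GG^T-dI)/\sqrt{Nd}$ converges to $\rho$ in probability \citep{Bai:1988}.
By the first fact, $\|Y_0\|\le2+o_P(1)$ in that case.
\begin{lemma}
\label{lem2}
(i) If $d\ge n$ and $\beta\le1/5$, then $P(\|Y\|>10)\le2e^{-N/2}$.

(ii) Under Condition 1, if $\beta\to0$, then $\|Y\|\le2+o_P(1)$ and the spectral distribution of $Y$ converges to $\rho$ in probability.

(iii) Assume Conditions 1 and 3.
If $\beta_0<1$, then $\|Y\|\le2+o_P(1)$.
If $\beta_0>1$, then $P(y_K>z)\to1$ for some $z>2$.
\end{lemma}
\begin{proof}
We can write $Y=(I+\ell\Pi)^{1/2}Y_0(I+\ell\Pi)^{1/2}+\beta\Pi$, so that
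\begin{equation}
\|Y-Y_0-\beta\Pi\|\le\ell\|Y_0\| .
\label{add}
\end{equation}
Taking $t=\sqrt N$ above gives $P(\|Y_0\|>8)\le2e^{-N/2}$.
Parts (i) and (ii) follow.

For (iii), it suffices to consider $Y_0+\beta\Pi$.
Split $G$ into $G_1$ and $G_2$, and $Y_0$ into blocks $Y_{ij}$, according to the range and the kernel of $\Pi$.
Since $K/N\to0$, we have $\|Y_{11}\|=o_P(1)$, and $Y_{22}$ has limiting spectral distribution $\rho$.
Fix $z>2$.
With probability tending to one, $zI-Y_{22}$ is positive definite.
The number of eigenvalues above $z$ is then the number of positive eigenvalues of the Schur complement
$$
(\beta-z)I_K+Y_{11}+G_1\Omega G_1^T,\qquad \Omega=G_2^T(zI-Y_{22})^{-1}G_2/(Nd).
$$
The matrix $\Omega$ is independent of $G_1$ and has rank at most $N$.
Since $\|G_2G_2^T/d-I\|=o_P(1)$, we have $\|\Omega\|=O_P(1/N)$ and, in probability,
$$
\tr\Omega\to\int\frac{\rho(dt)}{z-t}=\frac{z-\sqrt{z^2-4}}2 .
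$$
Bernstein's inequality and a $1/4$-net of size $9^K$ give $\|G_1\Omega G_1^T-(\tr\Omega)I_K\|=o_P(1)$.
So the Schur complement is within $o_P(1)$ of $\{\beta_0-(z+\sqrt{z^2-4})/2\}I_K$.
If $\beta_0<1$, this is negative definite for every $z>2$.
If $\beta_0>1$, it is positive definite for $z$ close to $2$.
Finally, $y_N\ge-2-o_P(1)$ by (\ref{add}).
\end{proof}

The next two lemmas combine curvature with integration by parts on the group.
This method comes from the study of matrix integrals at weak coupling; see \citet{Collins:2009} and \citet{Guionnet:2015}.
Here we need an estimate for each column, with an error that stays small when $K/N$ and $r/N$ vanish.

Give $\SO(p)$ the bi-invariant metric in which an antisymmetric matrix $J$ has squared length $\|J\|_F^2/2$.
Let $\partial_{ij}$ be the derivative with $\partial_{ij}u_i=u_j$ and $\partial_{ij}u_j=-u_i$ that fixes the other columns.
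Then $\|\nabla f\|^2=\sum_{i<j}(\partial_{ij}f)^2$, and the Ricci curvature is $(p-2)/2$.
The Bakry--\'Emery theorem states that, if $\nu$ has density proportional to $e^V$ and $\mathrm{Ric}-\mathrm{Hess}\,V\ge\theta>0$, then
\begin{equation}
\var_\nu(f)\le\frac1\theta E_\nu\|\nabla f\|^2
\quad\mbox{and}\quad
\KL(\nu'\|\nu)\le\frac1{2\theta}E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2 .
\label{BE}
\end{equation}
Moreover, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\theta t^2/2}$.
See Section 4.4 and Appendix F of \citet{Anderson:2010}.

For a diagonal matrix $A$, write $\hat A=UAU^T$.
An \emph{$\varepsilon$-tilt} of $\SO(p)$ is a law with density proportional to $e^V$, where
$$
V=\frac p2\sum_{s=1}^2\tr(\hat A_sB_s).
$$
Here the $A_s=\diag(a_{s1},...,a_{sp})$ have norm at most $20$, and the $B_s$ are symmetric with $\|B_1\|+\|B_2\|\le\varepsilon$.
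Given $j$ of the columns, the others, expressed in a suitably oriented basis of their span, follow a $p\varepsilon/(p-j)$-tilt of $\SO(p-j)$.
\begin{lemma}
\label{lem3}
For an $\varepsilon$-tilt of $\SO(p)$ with $p\ge4$ and $\varepsilon\le1/640$, the following hold:

(i) the inequalities (\ref{BE}) with $\theta=p/8$;

(ii) $E\|Bu_i\|^2\le8\|B\|_F^2/p$ for every matrix $B$ and every $i$;

(iii) $\|E\hat A-(\tr A/p)I\|\le C\varepsilon$ for every diagonal $A$ with $\|A\|\le20$.
\end{lemma}
\begin{proof}
Along the geodesic $Ue^{tJ}$ with $\|J\|_F^2=2$, the second derivative of $V$ at $t=0$ is
$$
\frac p2\sum_s\tr\{(J^2A_s-2JA_sJ+A_sJ^2)U^TB_sU\}\le80p\varepsilon\le\frac p8 .
$$
Since $(p-2)/2\ge p/4$, we obtain (i).

For a fixed vector $v$, the variable $v^Tu_i$ has mean zero, because changing the signs of two columns preserves the law.
Its gradient has norm at most $\|v\|$.
So $E(v^Tu_i)^2\le8\|v\|^2/p$, and summing over the rows of $B$ gives (ii).

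For (iii), let $v$ and $w$ be orthonormal eigenvectors of $E\hat A$ for its largest and smallest eigenvalues.
Let $\partial$ be the derivative along $e^{tJ}U$ with $J=vw^T-wv^T$, and put $f=v^T\hat Aw$.
Then $Ef=0$,
$$
\partial f=w^T\hat Aw-v^T\hat Av\quad\mbox{and}\quad
\partial V=p\sum_s(w^T\hat A_sB_sv-v^T\hat A_sB_sw).
$$
By (i), $\var(f)\le C/p$ and $\var(\partial V)\le Cp\varepsilon^2$.
Invariance of Haar measure gives $E(\partial f+f\,\partial V)=0$.
Thus the two extreme eigenvalues differ by $\mathrm{cov}(f,\partial V)\le C\varepsilon$.
The average eigenvalue is $\tr A/p$, so (iii) follows.
\end{proof}

\begin{lemma}
\label{lem4}
Consider an $\varepsilon$-tilt of $\SO(N)$, and let $M_i=\sum_sa_{si}B_s$.
For every $\varepsilon$, every matrix $B$ and every $i$,
\begin{equation}
NE(u_i^TBu_i)-\tr B=NE(u_i^TBM_iu_i)-N\sum_sE(u_i^TB\hat A_sB_su_i).
\label{SD}
\end{equation}
Suppose in addition that $N\ge5$, $\varepsilon\le10^{-3}$, $B$ is symmetric, and $B$, $A_s$ and $B_s$ all have trace zero.
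Then, with $\sigma=\|B_1\|_F+\|B_2\|_F$,
\begin{equation}
|NE(u_i^TBu_i)-\tr(BM_i)|\le C(\varepsilon+N^{-1})\,\sigma\|B\|_F .
\label{lin}
\end{equation}
\end{lemma}
\begin{proof}
We have $V=(N/2)\sum_ju_j^TM_ju_j$, so that $\partial_{ij}V=Nu_j^T(M_i-M_j)u_i$.
Integration by parts with $f=u_i^TBu_j$ gives
$$
E(u_i^TBu_i-u_j^TBu_j)=NE\{u_i^TBu_ju_j^T(M_i-M_j)u_i\}.
$$
This also holds for $j=i$.
Summing over $j$ and using $\sum_ju_ju_j^TM_j=\sum_s\hat A_sB_s$, we obtain (\ref{SD}).

Now make the additional assumptions.
By (\ref{SD}), the Cauchy--Schwarz inequality and Lemma~\ref{lem3}(ii), every matrix $B'$ satisfies
\begin{equation}
|NE(u_i^TB'u_i)-\tr B'|\le C\sigma\|B'\|_F .
\label{crude}
\end{equation}
Taking $B'=BM_i$, we see that the first term on the right of (\ref{SD}) is within $C\varepsilon\sigma\|B\|_F$ of $\tr(BM_i)$.

For the second term, we condition on $u_i$ and apply Lemma~\ref{lem3}(iii) in dimension $N-1$.
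The other entries of $A_s$ have average $-a_{si}/(N-1)$, so
$$
\|E(\hat A_s\mid u_i)-a_{si}u_iu_i^T\|\le C(\varepsilon+N^{-1}).
$$
Hence the second term is bounded in absolute value by
$$
C(\varepsilon+N^{-1})\sigma\|B\|_F+CN\sum_sE|(u_i^TBu_i)(u_i^TB_su_i)| .
$$
The gradient of $u_i^TBu_i$ has norm at most $2\|Bu_i\|$.
By Lemma~\ref{lem3}(i) and (ii), its variance is at most $C\|B\|_F^2/N^2$.
By (\ref{crude}) and $\sigma^2\le N\varepsilon^2$, its squared mean is at most $C\varepsilon^2\|B\|_F^2/N$.
Thus $NE(u_i^TBu_i)^2\le C(\varepsilon^2+N^{-1})\|B\|_F^2$, and the same holds for $B_s$.
The Cauchy--Schwarz inequality now gives (\ref{lin}).
\end{proof}

From now on, $\nu$ is the law in Lemma~\ref{lem1}.
Let $A=\diag(a_1,...,a_N)$ with $a_i=y_i-N^{-1}\sum_jy_j$, and let $V=(Nb/2)\tr(\hat A\Pi_0)$.
This differs from the exponent in (\ref{nu}) by a constant.
So $\nu$ is a $b$-tilt when $\|Y\|\le10$, which is an event determined by $y$.
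On this event we can also apply (\ref{SD}) with $A_1=\diag(y)$, $B_1=b\Pi$, $B_2=0$ and $B=\Pi$.
It gives
\begin{equation}
E_\nu\big[(\Pi u_i)^T\{(1-by_i)I+bY\}(\Pi u_i)\big]=K/N .
\label{overlap}
\end{equation}
\begin{lemma}
\label{lem5}
Let $A'=\diag(a_1',...,a_N')$ and $V'=(Nb/2)\tr(\hat A'\Pi)$, and suppose that $V-V'$ is $\cF$-measurable.
Put $\psi=\log E_0(e^{V'}\mid\cF)$ and $\Gamma=E_\nu(\hat A'\mid\cF)$.
Then
\begin{equation}
\|\nabla\psi\|^2\le N^2b^2\sum_{i=1}^r\|(a_i'I-\Gamma)\Pi u_i\|^2 .
\label{grad}
\end{equation}
In particular, if $N\ge4$ and $\|Y\|\le10$, then for every $b$
\begin{equation}
\cD_r\le CNb^2\sum_{i=1}^rE_\nu\|\Pi u_i\|^2 .
\label{KLcrude}
\end{equation}
\end{lemma}
\begin{proof}
The function $e^{\psi(U)}$ is the average of $e^{V'}$ over the matrices $U\diag(I_r,O)$ with $O\in\SO(N-r)$.
Hence $\partial_{ij}\psi=0$ for $r<i<j$.
For $i\le r$ and $j>i$, the derivative $\partial_{ij}$ at $U$ is the derivative along $e^{tJ}U$ with $J=u_ju_i^T-u_iu_j^T$.
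We differentiate under the average.
The weights $e^{V'}$ and $e^V$ give the same conditional law given $\cF$, and $\Gamma u_i=a_i'u_i$.
Therefore
$$
\partial_{ij}\psi=(Nb/2)\tr\{(J\Gamma-\Gamma J)\Pi\}=Nb\,u_j^T(a_i'I-\Gamma)\Pi u_i .
$$
Summing the squares gives (\ref{grad}).

Let $\bar\nu$ be the law with Haar density proportional to $E_0(e^V\mid\cF)$.
It agrees with $\nu$ on $\cF$, and its divergence from Haar measure is $\cD_r$.
Take $A'=A$, so that $\|a_iI-\Gamma\|\le20$.
Then (\ref{KLcrude}) follows from (\ref{grad}) and (\ref{BE}) for Haar measure, with $\nu'=\bar\nu$.
\end{proof}

For a balanced labeling $g'$, let $F(g')$ be the set of unordered pairs of distinct indices with equal labels.
Let $F_*=F(g)$.
For a set $F$ of pairs, let $\omega(F)=2\#F/(nm)$.
We call the blocks of $g$ \emph{classes} and the blocks of $g'$ \emph{groups}.
\begin{lemma}
\label{lem6}
Every balanced labeling $g'$ satisfies $L(g')\le2\omega\{F(g')\setminus F_*\}$.
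\end{lemma}
\begin{proof}
Let $s_i$ be the size of the largest intersection of the $i$th group with a class.
Each member of that group is paired with at least $m-s_i$ members of other classes.
Hence $\sum_i(m-s_i)\le n\,\omega\{F(g')\setminus F_*\}$.
Match each group having $s_i>m/2$ with its majority class.
These classes are distinct, and we complete the matching arbitrarily.
The $i$th group then contributes at most $2(m-s_i)$ errors.
\end{proof}

\subsection{Proofs of the theorems, corollaries and proposition}
\subsubsection{Proofs of Theorem 1 and Corollary 1}
By enlarging $C$, we may assume $k\ge3$, so that $N\ge5$.
We have $\beta^2\le m\Delta^2/(2dk)$, and we choose $c$ so that $\beta\le1/640$.
On the event $\|Y\|\le10$, Lemma~\ref{lem3}(ii) and (\ref{KLcrude}) give
$$
\cD_r\le C\beta^2rk\le Cn\frac{r\Delta^2}{dk}.
$$
By Lemma~\ref{lem2}(i), the complementary event has probability at most $2e^{-N/2}\le C/\log k$.
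Theorem~\ref{thm1} follows from (\ref{fano}).
In both cases of Corollary~\ref{cor1}, we have $\Delta^2=o(dk/m)$ and $r\Delta^2/(dk)=o(\log k)$, so Theorem~\ref{thm1} gives the result.

\subsubsection{Proofs of Theorem 2 and Proposition 1}
Since $\kappa(\alpha)\ge c\alpha$, Conditions 1 and 2 give
$$
b^2\sim\beta^2\sim\frac{4\gamma\log k}{k\kappa(r/n)}=O\Big(\frac{m\log k}r\Big)\to0 .
$$
On the event $\|Y\|\le10$, equation (\ref{overlap}) yields $|E_\nu\|\Pi u_i\|^2-K/N|\le20bE_\nu\|\Pi u_i\|^2$.
The complementary event has probability at most $2e^{-N/2}=o(1/m)$.
This proves Proposition~\ref{pro1}.

\medskip
\noindent\emph{An expansion.}
Let $A_*$ be obtained from $A$ by replacing $a_{r+1},...,a_N$ by their average $\bar a$.
When $r=N$, let $A_*=A$ and $\bar a=0$.
Then $\tr A_*=0$. Put
$$
q=\tr(A_*^2)=\tr(AA_*)=\sum_{i=1}^r(a_i-\bar a)a_i,\qquad Q=\frac{b^2qk}4 .
$$
By passing to subsequences, we may assume $r/n\to\alpha\in[0,1]$.
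If $\alpha>0$, Lemma~\ref{lem2}(ii) gives $q/n\to\kappa(\alpha)$ in probability.
If $\alpha=0$, it shows that $a_1$ and $a_r$ tend to $2$ and $\bar a$ tends to $0$, so that $q/r\to4$.
Hence we can restrict $y$ to a set of probability tending to one on which, uniformly,
$$
\|Y\|\le10,\qquad q\sim n\kappa(r/n)\ge cr,\qquad Q\sim\gamma n\log k .
$$
We condition on $g$ and on such a $y$.

Let $B$ be symmetric with $\tr B=0$, $\|B\|\le2$ and $\|B\|_F^2\le k$.
Define
$$
f_B=\frac{Nb}2\tr(\hat A_*B)=\frac{Nb}2\sum_{i=1}^r(a_i-\bar a)u_i^TBu_i .
$$
For $\tau\in\{0,1\}$ and $|t|\le1$, let $E_{\tau,t}$ denote expectation under the density proportional to $\exp(\tau V+tf_B)$.
Thus $E_{0,0}=E_0$ and $E_{1,0}=E_\nu$.
This law is a $3b$-tilt with $(A_1,B_1)=(A,\tau b\Pi_0)$, $(A_2,B_2)=(A_*,tbB)$ and $\sigma\le2b\sqrt k$.
We apply (\ref{lin}) to each of the $r$ terms of $f_B$.
The total error is $O\{(b+N^{-1})b^2rk\}=o(Q)$, so
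\begin{equation}
E_{\tau,t}f_B=\frac{2Q}k\{\tau\tr(B\Pi_0)+t\|B\|_F^2\}+o(Q).
\label{mean}
\end{equation}
The left side is the derivative in $t$ of $\log E_{\tau,0}e^{tf_B}$.
By integration,
\begin{equation}
\log E_{\tau,0}e^{tf_B}=\frac Qk\{2t\tau\tr(B\Pi_0)+t^2\|B\|_F^2\}+o(Q).
\label{mgf}
\end{equation}
Both errors are uniform in $B$ and $t$.

\medskip
\noindent\emph{Proof of (i).}
Let $V_*=f_{\Pi_0}$, which is $\cF$-measurable.
Let $\nu_*$ have density proportional to $e^{V_*}$, and let $\bar\nu$ be as in the proof of Lemma~\ref{lem5}.
Since $\|\Pi_0\|_F^2=K(1-K/N)\sim k(1-1/m)$, equations (\ref{mean}) and (\ref{mgf}) give
\begin{align}
\cD_r&=E_\nu V_*-\log E_0e^{V_*}+\KL(\bar\nu\|\nu_*)\notag\\
&=(1-1/m)Q+o(Q)+\KL(\bar\nu\|\nu_*).
\label{split}
\end{align}
Suppose that $\alpha<1$, and apply Lemma~\ref{lem5} with $A'=A-A_*$.
Then $\log(d\bar\nu/d\nu_*)$ equals $\psi$ up to a constant.
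The matrix $A'$ has trace zero and norm at most $20$, and its first $r$ entries vanish.
Given $\cF$, the last $N-r$ columns follow an $O(b)$-tilt, so $\|\Gamma\|\le Cb$ by Lemma~\ref{lem3}(iii).
We now use Lemma~\ref{lem3}(i) for $\nu_*$, the bound (\ref{grad}), and Lemma~\ref{lem3}(ii) for $\nu$, and obtain
$$
\KL(\bar\nu\|\nu_*)\le CNb^4\sum_{i=1}^rE_\nu\|\Pi u_i\|^2\le Cb^4rk=o(Q).
$$
If $\alpha=1$, we use $\cD_r\le\cD_N$ and apply (\ref{split}) with $r=N$.
The last term is then zero, and $Q$ changes by a factor $1+o(1)$.
In both cases $\cD_r\le\{\gamma(1-1/m)+o(1)\}n\log k$, and (\ref{fano}) gives (i).

\medskip
\noindent\emph{Proof of (ii).}
Let $F$ be a subset of $F(g')$ for some balanced $g'$.
Divide the adjacency matrix of $F$ by $m$, compress it to $\mathbb{R}^N$, and subtract a multiple of $I$ to make the trace zero.
Call the result $B_F$.
Then $\|B_F\|\le2$ and $\|B_F\|_F^2\le k\omega(F)\le k$.
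As an $n\times n$ matrix, $\Pi_0$ has off-diagonal entries $m^{-1}1\{g(j)=g(j')\}-(1-K/N)/n$.
Therefore
$$
\tr(B_F\Pi_0)=k\omega(F\cap F_*)+O(1).
$$
Put $H(F)=f_{B_F}/(2Q)$, which is additive over disjoint sets.
The matrix $\sum_{i\le r}(\hat\lambda_i-\bar\lambda_r)u_iu_i^T$ is a positive multiple of $\hat A_*$ plus a multiple of $I$.
Hence $\hat g_{\rm NR}$ maximizes $H\{F(g')\}$ over balanced $g'$.
Fix $\delta\in(0,1)$.
Markov's inequality and (\ref{mgf}), first with $t=\pm\delta$ and then with $t=1$, give
\begin{align}
\nu\{|H(F)-\omega(F\cap F_*)|>\delta\}&\le2\exp[-Q\{\delta^2-o(1)\}],\label{tail1}\\
\nu\{H(F)-\omega(F\cap F_*)\ge\omega(F)-3\delta\}&\le\exp[-Q\{\omega(F)-6\delta-o(1)\}].\label{tail2}
\end{align}

For a balanced $g'$, call the intersection of a group and a class a \emph{large cell} if it has more than $\delta m$ elements.
Let $F_1$ be the set of pairs inside large cells, and let $F_2=F(g')\setminus F_1$.
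Then
$$
F_1\subset F_*,\qquad\omega(F_2\cap F_*)\le\delta,\qquad\omega(F_1)+\omega(F_2)=\omega(F_*).
$$
A class contains fewer than $1/\delta$ large cells, so at most $(1+1/\delta)^n$ families of large cells can occur.
Since $Q/n\to\infty$, (\ref{tail1}) shows that, with probability tending to one, $|H(F_1)-\omega(F_1)|\le\delta$ for all these families.
This includes the case $F_1=F_*$.
On that event, $H\{F(g')\}\ge H(F_*)$ implies $H(F_2)\ge\omega(F_2)-2\delta$.
It therefore implies the event in (\ref{tail2}) with $F=F_2$.

Fix a family of large cells.
Call these cells and the remaining single indices \emph{atoms}, and let $h$ be the number of atoms.
At most $k^h/k!\le e^kk^{h-k}$ partitions have this family of large cells.
In a group made of $j$ atoms, each index is paired with at least $j-1$ indices outside its atom.
Summing over the groups gives $\omega(F_2)\ge(h-k)/n$.

Now fix $\eta\in(0,1)$, and consider only the partitions with $\omega(F_2)\ge\eta$.
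With $x=\max\{\eta,(h-k)/n\}\le1$, the sum of (\ref{tail2}) over those having the given family is at most
$$
e^k\exp[xn\log k-Q\{x-6\delta-o(1)\}]
\le\exp[-\{(\gamma-1)\eta-6\gamma\delta-o(1)\}n\log k].
$$
Choose $\delta<(\gamma-1)\eta/(6\gamma)$.
Then the sum over all $(1+1/\delta)^n$ families tends to zero.
With probability tending to one, every maximizer thus has $\omega\{F(g')\setminus F_*\}\le\omega(F_2)<\eta$.
Since $\eta$ is arbitrary, Lemma~\ref{lem6} gives (ii).

\subsubsection{Proof of Theorem 3}
Under Conditions 1 and 3, both $\beta$ and $b$ tend to $\beta_0$.

\medskip
\noindent\emph{Proof of (i).}
Fix a small $\delta>0$, and let $\mathcal{E}$ be the event $\|Y\|\le2+\delta$.
By Lemma~\ref{lem2}(iii), $P(\mathcal{E})\to1$.
The compression of $Y$ to the range of $\Pi$ is $\beta I_K+(1+\ell)(G_1G_1^T-dI_K)/\sqrt{Nd}$.
We use the singular value bound with $t=N^{1/4}$.
For large $d$, all eigenvalues of this compression exceed $\beta-\delta$, except with probability at most $2e^{-\sqrt N/2}$.
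When this holds and $\mathcal{E}$ occurs, the quadratic form in (\ref{overlap}) is at least
$$
\{1-b(2+\delta)+b(\beta-\delta)\}\|\Pi u_i\|^2\ge\tfrac12(1-\beta_0)^2\|\Pi u_i\|^2,
$$
provided that $\delta$ is small and $d$ is large.
On all of $\mathcal{E}$ the form is bounded in absolute value by a constant.
Integrating (\ref{overlap}) over $\mathcal{E}$ therefore gives, uniformly in $i$,
$$
E(1_{\mathcal{E}}\|\Pi u_i\|^2)\le C(K/N+e^{-\sqrt N/2})\le CK/N .
$$
By (\ref{KLcrude}), $E(1_{\mathcal{E}}\cD_r)\le Crk=o(n\log k)$.
Since $m\to\infty$, (\ref{fano}) gives $R_r\to1$.

\medskip
\noindent\emph{Proof of (ii).}
We may replace $r$ by $r'$, so that $r\le K$ and $r/\log k\to\infty$.
Write $U_r=(u_1,...,u_r)=\Theta+\Xi$, where $\Theta=\Pi U_r$.
By Lemma~\ref{lem2}(iii) and (\ref{add}), with probability tending to one, every unit vector $v$ in the range of $U_r$ satisfies
$$
z<v^TYv\le2+o(1)+\beta\|\Pi v\|^2
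$$
for a fixed $z>2$.
Hence all eigenvalues of $\Theta^T\Theta$ are at least some $c>0$.

The law of $Y$ is invariant under separate rotations of the range and the kernel of $\Pi$, and the $k$-means criterion depends only on $U_rU_r^T$.
We may thus fix $\Theta$ and $\Xi$ and apply independent Haar rotations to these two spaces.
We keep the same notation after the rotations, and regard $\Theta$ and $\Xi$ as $n\times r$ matrices.

Consider two rows of $\Theta$ from different classes.
Their squared distance is distributed as $(2/m)\|\Theta^Tv\|^2$, where $v$ is a uniform unit vector in the range of $\Pi$.
The projection of $v$ on a fixed $r$-dimensional subspace has squared length at least $r/(2K)$, except with probability at most $e^{-r/11}$ \citep[Lemma 2.2]{Dasgupta:2003}.
There are fewer than $k^2$ pairs of classes.
So, with probability tending to one, all these squared distances are at least $cr/n$.

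For a balanced $g'$, let $\Pi'$ be the analogue of $\Pi$.
Then
$$
E\|\Pi'\Xi\|_F^2\le\frac{Kr}{N-K}\le\frac r{m-1}.
$$
Since $\|\Xi\|\le1$, the norm $\|\Pi'\Xi\|_F$ is a $\sqrt2$-Lipschitz function of the rotation in $\SO(N-K)$.
Concentration and a union bound over at most $k^n$ labelings give
$$
\max_{g'}\|\Pi'\Xi\|_F\le\{r/(m-1)\}^{1/2}+C(\log k)^{1/2}=o(\sqrt r)
$$
with probability tending to one.

Let $g'=\hat g_{\rm PC}$.
By optimality, $\|\Pi'U_r\|_F\ge\|\Pi U_r\|_F=\|\Theta\|_F$.
Hence $\|\Pi'\Theta\|_F\ge\|\Theta\|_F-o(\sqrt r)$, and $\|\Theta\|_F^2-\|\Pi'\Theta\|_F^2=o(r)$ because $\|\Theta\|_F\le\sqrt r$.
This difference is the within-group sum of squares of the rows of $\Theta$.
It equals $1/m$ times the sum of their squared distances over $F(g')$, and so it is at least $(cr/2)\,\omega\{F(g')\setminus F_*\}$.
Lemma~\ref{lem6} completes the proof.

\subsubsection{Proof of Corollary 2}
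For $r=n-1$, we have $r/(m\log k)\to\infty$ and $\kappa(r/n)\to1$, so Theorem~\ref{thm2} applies.
Let $r=k-1$.
If $m(\log k)/k\to0$, Theorem~\ref{thm2} applies with $\kappa(r/n)\sim\kappa(1/m)$.
If $m(\log k)/k\to\infty$, then $m\to\infty$ and $\log k\ll r\ll m\log k$, so Theorem~\ref{thm3} applies.

\end{document}
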